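\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bW}{\mathbb W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\fP}{\mathbf P}
\newcommand{\tv}{\tilde v}
\newcommand{\us}{\underline\sigma}
\newcommand{\os}{\overline\sigma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kyle's Model with Endogenous Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time Kyle model in which the volatility of noise trading depends on an exogenous random factor, on the current price, and on moving averages of past prices. The insider's orders then change her own future camouflage. The fundamental value may have any nondegenerate compactly supported law. The volatility is assumed to be bounded, bounded away from zero, H\"older in time, and to have two bounded derivatives in the price variables; the feedback need not be small. For absolutely continuous strategies in the weak formulation, we prove that an equilibrium exists and that it is unique in law among all bounded path-dependent pricing rules. The equilibrium price maximizes the expected loss of the noise traders. The insider is in general not inconspicuous, and we give a formula for her expected order flow. By a separate construction, every local volatility model with smooth, bounded, nondegenerate coefficient is an equilibrium for a suitable price-dependent noise volatility, and its market depth solves the Fokker--Planck equation of the price.
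\end{abstract}

\maketitle

\section{Introduction}

In the model of Kyle \cite{Kyle}, one trader knows the value $\tv$ at which an asset will be settled at time $T$. Her orders $dX_t$ reach a competitive market maker pooled with the orders $dZ_t=\sigma\,dB_t$ of noise traders. The market maker quotes the conditional expectation $P_t$ of $\tv$ given the pooled flow $Y=X+Z$. On average the insider earns what the noise traders lose, and $\sigma$ measures how much cover they give her.

If $\sigma$ is exogenous, the insider can wait for cover but cannot create it. In actual markets, volume moves with returns \cite{Karpoff} and with their recent history \cite{STV}. Even the assumption that noise traders trade fixed amounts of money, and not fixed numbers of shares, makes $\sigma$ a function of $P$. The insider's orders then move the price, the price moves noise trading, and noise trading determines what she can earn later. This paper solves the model with that loop closed.

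\subsection{Literature review}
Back \cite{Back} removed Kyle's normality assumption. Collin-Dufresne and Fos \cite{CDF} let $\sigma$ be driven by a public Brownian motion $W$ and solved the Gaussian case. Our starting point is the paper of Ekren, Mostowski and \v Zitkovi\'c \cite{EMZ}, who treat square-integrable values with a density. They aim to derive stochastic volatility and implied volatility curves from informed trading, and they allow $Z$ to be correlated with $W$. They find that the market maker filters this correlation out. The price is a function of a Brownian motion and of the independent clock on which it runs, and it is orthogonal to $W$. The insider is inconspicuous in the sense of \cite{Cho}: her expected trading rate, given public information, is zero.

Variational descriptions of informed trading appear in \cite{DeMeyer,BCEL,CENV}. The closest to ours is that of Ekren, Nikitopoulos and Vy \cite{ENV}, who study several Gaussian assets with exogenous stochastic liquidity by optimizing the speed at which information is released. For constant $\sigma$, our variational problem is the martingale Benamou--Brenier problem of \cite{BBHK}, which is solved by the martingale of Bass \cite{Bass}. Its constraint is the causality condition used in \cite{ABZ}.

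Noh \cite{Noh} lets the \emph{drift} of noise demand respond to prices, and obtains an equilibrium in linear strategies for a Gaussian value and weak feedback. Qiao and Zhang \cite{QZ} use a weak formulation and prove uniqueness without structural restrictions on the pricing rule, for constant $\sigma$, finitely many values, bounded trading rates and a short horizon. We know of no earlier existence or uniqueness theorem in which the \emph{volatility} of noise trading depends on prices.

\subsection{Our contributions}
We take
\[
\sigma_t=F\Big(t,W,P_t,\int_0^tk(t,r,P_r)\,dr\Big),
\]
where $F$ is bounded and bounded away from zero, $F$ and $k$ have two bounded derivatives in the price variables and are H\"older in time, and $\tv$ is bounded. The dependence on $W$ may be rough and non-Markovian. Strategies are absolutely continuous and are understood in the weak sense.

Theorem \ref{thm:main} shows that an equilibrium exists, however strong the feedback. Among bounded pricing rules, with arbitrary dependence on the path, the equilibrium rule and the law of the outcome are unique. The equilibrium price is obtained by maximizing the noise traders' expected loss $\E\int_0^T\sigma_ts_t\,dt$, where $s$ is the volatility of the price. It satisfies
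\[
dP_t=\lambda_t\,(dY_t-\alpha_t\,dt),\qquad\lambda_t>0,
\]
where $\alpha_t$ is the insider's expected trading rate. This rate equals the marginal effect of the time-$t$ price, through $\sigma$, on the present and future losses of the noise traders. In other words, the insider openly leans toward the prices that attract noise trading, and the market maker corrects for it. When $\sigma$ depends on the current price and on a semimartingale factor, the price is orthogonal to $\sigma$ exactly when the insider is inconspicuous.

The heat equation and the time change used in \cite{EMZ} are not available here, and our objective is not concave in the price process. There are three main steps.
\begin{enumerate}[leftmargin=5ex]
\item Compactness gives a maximizer, but its price might carry information that is absent from the order flow. Strong solutions of volatility control problems are usually obtained from concavity, as in \cite{BT}. We instead run two copies of the maximizer on the same order flow and let a hidden coin decide which one is real. If their prices differ, revealing the coin at a suitable speed strictly improves the objective. This combines the coupling of Yamada and Watanabe \cite{YW} with the splitting of beliefs familiar from \cite{AM}.
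\item The insider must be able to produce the maximizer with a finite trading rate. We prove that the information revealed about $\tv$ by time $t$ is at most $\frac12\log\frac1{T-t}+C$, as it is for a Brownian bridge.
\item For uniqueness, we show that against any other bounded rule the insider does strictly better, by simulating our equilibrium in private and trading against the gap between the quoted and the simulated price.
\end{enumerate}

We also take up the relation to option prices raised in \cite{EMZ}. Proposition \ref{pro:dupire} shows that every local volatility model with smooth, bounded, nondegenerate coefficient is an equilibrium for an explicit price-dependent $\sigma$.

Our theorem does not contain that of \cite{EMZ}, which allows unbounded values, some unbounded volatilities, and strategies with jumps or a martingale part.

\subsection{Organization of the paper}
Section \ref{s:setup} describes the model, constructs the candidate equilibrium and states the main theorem. Examples are in Section \ref{s:examples}, and the proofs for Section \ref{s:setup} are in Section \ref{s:proofs}.

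\section{Problem setup and the main result}\label{s:setup}

\subsection{The probabilistic setup}
Fix $T>0$. All filtrations are augmented to satisfy the usual conditions. We write $\cF^S$ for the filtration generated by $S$, and $\cH\vee\sigma(\zeta)$ for the initial enlargement of $\cH$ by $\zeta$. Two-dimensional Wiener measure is denoted by $\bW$, the stochastic exponential by $\cE$, and the $L^2$-norm of a random variable by $\|\cdot\|$. The constant $C$ depends only on the data of the model and may change from line to line.

Let $W$ be an $\cH$-Brownian motion. A random variable $\zeta$, possibly defined on an extension of the space, is \textbf{causal} if $W$ is still a Brownian motion for $\cH\vee\sigma(\zeta)$. This holds if and only if each martingale $M_t=\E[f(\zeta)|\cH_t]$, with $f$ bounded, is orthogonal to $W$, because
\[
\E[f(\zeta)1_A(W_u-W_t)]=\E\big[1_A([M,W]_u-[M,W]_t)\big],\qquad A\in\cH_t,\ t\le u.
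\]

\subsection{The model}
The value $\tv$ has law $\nu$ and is known to the insider at time $0$. A Brownian motion $W$ is observed by everybody. Given a price path $p$, noise trading has volatility
\begin{equation}\label{sigma}
\sigma_t(p)=F\Big(t,W,p_t,\int_0^tk(t,r,p_r)\,dr\Big).
\end{equation}
It is convenient to measure orders in units of $\sigma$.

\begin{definition}
A \textbf{trading strategy} consists of a filtered probability space with a two-dimensional Brownian motion $(W,B)$, an $\cF_0$-measurable $\tv\sim\nu$, and a progressive process $a$ with $\int_0^ta_r^2\,dr<\infty$ a.s.\ for all $t<T$. Its \textbf{standardized order flow} is $\xi_t=B_t+\int_0^ta_r\,dr$.

A \textbf{pricing rule} is a progressive functional $\fP_t(W,\xi)$, $t\in[0,T)$, whose paths are locally bounded $\bW$-a.s.
\end{definition}

On each $[0,t]$ with $t<T$, the law of $(W,\xi)$ is absolutely continuous with respect to $\bW$. A rule and a strategy therefore determine
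\[
P=\fP(W,\xi),\qquad\sigma_t=\sigma_t(P),\qquad dX_t=\sigma_ta_t\,dt,\qquad dZ_t=\sigma_t\,dB_t,\qquad Y=X+Z.
\]
We have $dY=\sigma\,d\xi$ and $d\xi=(d[Y]/dt)^{-1/2}dY$. So the price is a nonanticipative functional of $(W,Y)$, and the market maker's filtration is $\cF^m=\cF^{W,Y}=\cF^{W,\xi}$. Conversely, a functional of $(W,Y)$ gives a pricing rule whenever the resulting equation $dY=\sigma(P)\,d\xi$ has a unique strong solution with locally bounded price.

The insider's profit is
\[
\Pi_t=\int_0^t(\tv-P_r)\,dX_r,\qquad\Pi_T=\liminf_{t\uparrow T}\Pi_t .
\]
As in \cite{EMZ}, a strategy is \textbf{admissible} for $\fP$ if $\inf_t\Pi_t$ is integrable. We say that it \emph{earns} $\E[\Pi_T]$.

\begin{definition}
A pricing rule $\fP$ and an admissible strategy form an \textbf{equilibrium} if
\begin{enumerate}[label=(\roman*)]
\item no admissible strategy earns more against $\fP$, and
\item $P_t=\E[\tv|\cF^m_t]$ a.s., for almost every $t$.
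\end{enumerate}
\end{definition}

\subsection{Regularity assumptions}
\begin{assumption}\label{asm}\leavevmode
\begin{enumerate}
\item $\nu$ has compact support, of diameter $\kappa>0$.
\item $F(t,w,p,z)$, for $p\in\R$ and $z\in\R^l$, is progressive in $(t,w)$ and satisfies $0<\us\le F\le\os$. It is $C^2$ in $(p,z)$, with bounded first and second derivatives.
\item $k(t,r,p)\in\R^l$ is measurable and $C^2$ in $p$, and $k(\cdot,\cdot,0)$, $k_p$, $k_{pp}$ are bounded.
\item For some $L,\gamma>0$ and all $r\le t\le u$,
\[
\Big\|\sup_{p,z}|F(u,W,p,z)-F(t,W,p,z)|\Big\|\le L(u-t)^\gamma,\qquad
|k(u,r,p)-k(t,r,p)|\le L(1+|p|)(u-t)^\gamma .
\]
\end{enumerate}
\end{assumption}

\subsection{Building blocks of the equilibrium}\label{ss:blocks}

\subsubsection{Plans and their values}
A \textbf{plan} is a filtered probability space $(\Omega,\cH,Q)$ with a two-dimensional Brownian motion $(W,\beta)$ and a causal variable $\tv\sim\nu$. We think of $\cH$ as public information and of $\beta$ as the surprise in the order flow. The price $P$ of the plan (taken c\`adl\`ag), its volatility $s$ and the value $J$ are defined by
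\begin{equation}\label{J}
P_t=\E[\tv|\cH_t],\qquad d[P,\beta]_t=s_t\,dt,\qquad
J=\E\int_0^T\sigma_t(P)s_t\,dt=\E\Big[\tv\int_0^T\sigma_t(P)\,d\beta_t\Big].
\end{equation}
Let $J^*$ be the supremum of $J$ over all plans, and call a plan optimal if $J=J^*$. The filtration is arbitrary, so a plan may include direct announcements about $\tv$, and $P$ may jump.

\subsubsection{The order flow of a plan and the rule $\fP^*$}
Let $F_p(t)$ and $F_z(t)$ denote the derivatives of $F$ at the argument in \eqref{sigma}, with $p=P$. To each plan we attach
\begin{equation}\label{alpha}
\alpha_t=F_p(t)s_t+\E\Big[\int_t^TF_z(u)\cdot k_p(u,t,P_t)\,s_u\,du\,\Big|\,\cH_t\Big],
\end{equation}
where the last term is an optional projection, and
\begin{equation}\label{flow}
c_t=\frac{\alpha_t}{\sigma_t(P)},\qquad\xi_t=\beta_t+\int_0^tc_r\,dr,\qquad Y_t=\int_0^t\sigma_r(P)\,d\xi_r .
\end{equation}
The plan is \textbf{reduced} if $\cH=\cF^{W,\xi}$.

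\begin{proposition}\label{pro:plan}
Under Assumption \ref{asm} there is a reduced optimal plan. In any such plan, the law of $(W,\xi)$ is equivalent to $\bW$, the pair $(W,\beta)$ has the predictable representation property, and $dP=s\,d\beta$.
\end{proposition}

Fix such a plan. Its price has the form $P=\fP^*(W,\xi)$ for a pricing rule $\fP^*$ with values in the convex hull of the support of $\nu$.

\subsubsection{The strategy $a^*$}
Let $I_t(\zeta)$ be the mutual information between $\zeta$ and $\cH_t$. This is the relative entropy of the law of $(\zeta,(W,\xi)|_{[0,t]})$ with respect to the product of its two marginals.

\begin{proposition}\label{pro:info}
Under Assumption \ref{asm}, a reduced optimal plan satisfies $P_T=\tv$ and
\begin{equation}\label{info}
I_t(\tv)\le\frac12\log\frac1{T-t}+C,\qquad t<T.
\end{equation}
There is an $\cH\vee\sigma(\tv)$-progressive $b^*$ such that $W$ and $B=\beta-\int_0^\cdot b^*_r\,dr$ form a Brownian motion for $\cH\vee\sigma(\tv)$. It satisfies $\E\int_0^t(b^*_r)^2dr=2I_t(\tv)$, $\E\int_0^T|b^*_t|\,dt<\infty$, and $\E[b^*_t|\cH_t]=0$ for a.e.\ $t$.
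\end{proposition}

Thus $a^*=c+b^*$ is a trading strategy with standardized order flow $\xi$. It is a feedback functional of $\tv$ and of the observed paths of $W$ and $Y$.

\subsection{The main theorem and some properties of the equilibrium}

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, the pair $(\fP^*,a^*)$ is an equilibrium. Moreover:
\begin{enumerate}
\item\label{t:unique} In every equilibrium with a bounded pricing rule $\fP$, we have $\fP=\fP^*$ $dt\otimes\bW$-a.e., and $(\tv,W,Y)$ has the same law as under $(\fP^*,a^*)$.
\item\label{t:value} The insider earns $J^*$. Against a bounded rule that is not a.e.\ equal to $\fP^*$, some admissible strategy earns strictly more.
\item\label{t:price} $P_t\to\tv$ as $t\uparrow T$, and $dP_t=\lambda_t(dY_t-\alpha_t\,dt)$, where $\lambda=s/\sigma$ is strictly positive a.e.
\item\label{t:flow} For almost every $t$,
\begin{equation}\label{visible}
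\E\Big[\frac{dX_t}{dt}\Big|\cF^m_t\Big]=\alpha_t=F_p(t)\lambda_t\sigma_t+\E\Big[\int_t^TF_z(u)\cdot k_p(u,t,P_t)\,\lambda_u\sigma_u\,du\,\Big|\,\cF^m_t\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[leftmargin=5ex]
\item In equilibrium $J^*=\E[P,Z]_T$, the expected execution cost of the noise traders. No way of releasing information, with or without announcements, makes this cost larger. By part \eqref{t:value}, $\fP^*$ is also the only bounded rule that minimizes what the insider can earn.
\item If $F$ does not depend on prices then $\alpha=0$, in agreement with \cite{CDF,EMZ}. In general, \eqref{visible} gives predictable informed order flow although all agents are risk neutral and trading is free. The price ignores this part of the flow and remains a martingale.
\item Suppose that $dZ=\sigma(\sqrt{1-\rho^2}\,dB+\rho\,dW)$, as in \cite{EMZ}. The market maker observes the second component and subtracts it, which amounts to multiplying $F$ by $\sqrt{1-\rho^2}$.
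\item The equation $d\xi=a^*dt+dB$ is solved in the weak sense. We do not claim that $\xi$ is adapted to $\cF^{W,B}\vee\sigma(\tv)$.
\end{enumerate}
\end{remark}

\section{Examples}\label{s:examples}

\subsection{Noise trading that responds to the price level}
Let $\sigma_t=f(V_t,P_t)$, where $V$ is $\cF^W$-progressive and $\|V_u-V_t\|\le C|u-t|^H$ for some $H>0$. Suppose that $f$ is bounded, bounded away from zero, uniformly H\"older in its first variable, and $C^2$ with bounded derivatives in its second. Then the conditions on $F$ and $k$ in Assumption \ref{asm} hold. This covers the truncated CIR and rough CIR volatilities of \cite{EMZ}, multiplied by a function of the price. Formula \eqref{visible} becomes
\[
\alpha_t=f_p(V_t,P_t)\,\lambda_t\sigma_t .
\]
Since $\lambda>0$, the insider sells on average wherever lower prices bring more noise trading. If $V$ is a continuous semimartingale and $f\in C^2$, It\^o's formula gives
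\[
d[\sigma,P]_t=\alpha_ts_t\,dt,\qquad\alpha_t\,dt=d[\log\sigma,Y]_t .
\]
So $P$ and $\sigma$ are orthogonal if and only if the insider is inconspicuous. Her expected position can be read off the path of the order flow alone.

\subsection{Noise trading that responds to trends}
Let $k(t,r,p)=\theta e^{-\theta(t-r)}p$ and $F=f(V_t,p-z)$, so that volume depends on the distance between the price and its moving average. Writing $f'_t$ for the derivative of $f$ in its second variable along the path, we get
\[
\alpha_t=f'_t\lambda_t\sigma_t-\E\Big[\int_t^T\theta e^{-\theta(u-t)}f'_u\lambda_u\sigma_u\,du\,\Big|\,\cF^m_t\Big].
\]
If $f'>0$, the first term is the gain from strengthening the trend today. The second is the cost of raising the benchmark against which later prices are compared.

\subsection{Local volatility models}
We now prescribe the price dynamics and look for the liquidity. Let $\eta$ be a smooth function on $[0,T]\times\R$ which is bounded together with all its derivatives and has a positive lower bound. Put $s(t,p)=p\,\eta(t,\log p)$ for $p>0$. Let $\nu$ be the law at time $T$ of the local volatility model \cite{Dupire}
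\begin{equation}\label{lv}
dP_t=s(t,P_t)\,d\beta_t,\qquad P_0=p_0>0.
\end{equation}
Let $\bar m$ be the bounded solution of $\bar m_t=\frac12(\partial_{xx}-\partial_x)(\eta^2\bar m)$ with $\bar m(0,\cdot)=1$. This equation is linear and uniformly parabolic with smooth bounded coefficients, so $\bar m$ has bounded derivatives and $e^{-Ct}\le\bar m\le e^{Ct}$. The function $m(t,p)=p^{-2}\bar m(t,\log p)$ solves the Fokker--Planck equation of \eqref{lv},
\begin{equation}\label{FP}
m_t=\tfrac12(s^2m)_{pp}.
\end{equation}

\begin{proposition}\label{pro:dupire}
Let $\eta$, $\nu$ and $m$ be as above, and let noise trading have volatility $\sigma(t,P_t)$, where $\sigma=sm$. Then there is an equilibrium in which the price follows \eqref{lv} in the market maker's filtration and the market depth $1/\lambda_t$ is $m(t,P_t)$.
\end{proposition}

\begin{proof}
Assumption \ref{asm} does not hold here, so we adapt the verification argument of \cite{Back}. The function $c=s\sigma_p/\sigma$ is bounded and Lipschitz in $\log p$. Define the pricing rule as the strong solution of $dP=s(t,P)(d\xi-c(t,P)\,dt)$, $P_0=p_0$. Then $\lambda=s/\sigma=1/m$. Put
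\[
\Gamma(t,p)=\int_{\tv}^p(x-\tv)m(t,x)\,dx+\frac12\int_t^T(s^2m)(r,\tv)\,dr,
\]
so that $0\le\Gamma\le C(1+\tv/p+p/\tv)$. By \eqref{FP} and an integration by parts, $\Gamma_t=\frac12(p-\tv)(s^2m)_p-\frac12s^2m$. Hence
\[
\Gamma_t+\tfrac12s^2\Gamma_{pp}=(p-\tv)s\sigma_p=sc\,\Gamma_p .
\]
For any strategy, It\^o's formula gives $d\Gamma(t,P_t)=(P_t-\tv)\sigma_t\,d\xi_t$, that is,
\begin{equation}\label{verif}
\Pi_t=\Gamma(0,p_0)-\Gamma(t,P_t)+\int_0^t(P_r-\tv)\sigma_r\,dB_r .
\end{equation}
By localization and Fatou's lemma, an admissible strategy earns at most $\E\Gamma(0,p_0)$.

Now take a solution of \eqref{lv} independent of $W$, and set $\tv=P_T$ and $\xi=\beta+\int c\,dt$. Then $\cF^{W,\xi}=\cF^{W,\beta}$, so $P_t=\E[\tv|\cF^m_t]$. Let $q(t,p;\cdot)$ be the density of $P_T$ given $P_t=p$; it is smooth and positive. After enlargement by $\tv$, the process $\beta$ has drift $s\,\partial_p\log q(t,P_t;\tv)$, which is continuous on $[0,T)$. So $\xi$ is the standardized order flow of a strategy. Since $\sup_tP_t$ and $\sup_t1/P_t$ have all moments, the right side of \eqref{verif} has an integrable supremum and its last term is a martingale. As $\Gamma(T,\tv)=0$, this strategy is admissible and earns $\E\Gamma(0,p_0)$.
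\end{proof}

Thus the whole implied volatility surface of \eqref{lv}, at all maturities up to $T$, arises from informed trading. If $\eta$ is constant then $\sigma=\eta/p$: noise traders trade constant amounts of money. The price follows the Black--Scholes model, and the insider sells on average $\eta^2$ units of money per unit of time.

\section{Proofs}\label{s:proofs}

Assumption \ref{asm} holds throughout this section.

\subsection{Preliminaries}
We use three standard facts.
\begin{enumerate}[label=(\Alph*),leftmargin=5ex]
\item\label{f:G} (\cite[Section III.5]{JS}, \cite{Follmer}.) Let $M$ be a vector Brownian motion with the predictable representation property under $R$. Let $Q\ll R$ agree with $R$ on the initial $\sigma$-field. Then there is a predictable $b$, with $\int|b|^2dt<\infty$ $Q$-a.s., such that $M-\int b\,dt$ is a $Q$-Brownian motion with the representation property. We have $dQ/dR=\cE(\int b\cdot dM)$ $Q$-a.s., and the relative entropy is $\frac12\E^Q\int|b|^2dt$.
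\item\label{f:I} (\cite[Chapter 7]{LS}.) Let $(W,B)$ be a Brownian motion and $\xi=B+\int a\,dt$, with $\int a^2dt<\infty$ a.s. Then the law of $(W,\xi)$ is absolutely continuous with respect to $\bW$. If $\E\int a^2dt<\infty$ and $\hat a_t=\E[a_t|\cF^{W,\xi}_t]$, then $(W,\xi-\int\hat a\,dt)$ is an $\cF^{W,\xi}$-Brownian motion. By \ref{f:G}, the relative entropy is then at most $\frac12\E\int a^2dt$.
\item\label{f:K} (\cite[Theorem 2.3]{Kazamaki}.) The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale.
\end{enumerate}

By \ref{f:I}, a strategy with $\E\int_0^ta_r^2\,dr<\infty$ for all $t<T$ induces a plan, with $\cH=\cF^{W,\xi}$ and $\beta'=\xi-\int\hat a\,dt$. Its price $P'$ and volatility $s'$ satisfy
\begin{equation}\label{filter}
\E[\tv a_t|\cH_t]=s'_t+\hat a_tP'_t\quad\text{for a.e. }t.
\end{equation}
Indeed, $\E\int\phi s'dt=\E[\tv\int\phi\,d\beta']=\E[\tv\int\phi(a-\hat a)\,dt]$ for bounded $\cH$-predictable $\phi$ that vanish near $T$.

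The next lemma explains the choice of $c$ in \eqref{flow}: it cancels the first-order effect of a change in the price.

\begin{lemma}\label{lem:exp}
There is a constant $C_0$ such that every plan has the following properties.
\begin{enumerate}
\item $|c|\le C_0(1+|s|)$. The measure $R^0=\cE(-\int c\,d\beta)_T\cdot Q$ is a probability equivalent to $Q$, and $(W,\xi)$ is an $\cH$-Brownian motion under $R^0$.
\item For every bounded progressive $h$,
\begin{equation}\label{exp}
\E\int_0^T\sigma_t(P+h)(s_t-c_th_t)\,dt\ \ge\ J-C_0\,\E\int_0^T(1+|s_t|)h_t^2\,dt .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For each stopping time $\tau$,
\begin{equation}\label{bmo}
\E\Big[\int_\tau^Ts_t^2\,dt\,\Big|\,\cH_\tau\Big]\le\E[(\tv-P_\tau)^2|\cH_\tau]\le\kappa^2 .
\end{equation}
So the second term in \eqref{alpha} is bounded, and $\int c\,d\beta$ is in BMO. Part (1) follows from \ref{f:K}.

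Put $|h|_t^2=h_t^2+\int_0^th_r^2\,dr$. Taylor's formula gives $|\sigma_t(P+h)-\sigma_t(P)|\le C|h|_t$ and
\[
\Big|\sigma_t(P+h)-\sigma_t(P)-F_p(t)h_t-\int_0^tF_z(t)\cdot k_p(t,r,P_r)h_r\,dr\Big|\le C|h|_t^2 .
\]
Multiply the terms linear in $h$ by $s_t$, integrate, and take expectations. By Fubini's theorem and \eqref{alpha}, the result is $\E\int\alpha h\,dt=\E\int\sigma(P)ch\,dt$. Hence the left side of \eqref{exp} differs from $J$ by at most $C\,\E\int(|s_t|+|c_t|)|h|_t^2\,dt$. By Fubini's theorem and \eqref{bmo}, this is at most $C\,\E\int(1+|s_t|)h_t^2\,dt$.
\end{proof}

We now describe how two plans can be combined. Let $(W,\xi,\xi')$ be a Brownian motion on $(\Omega,\cH,R)$. For $i=1,2$, suppose that $(\Omega,\cH,Q^i)$ is a plan with Brownian motion $(W,\xi-\int c^idt)$, causal variable $\tv^i$, price $P^i$ and volatility $s^i$. Here $c^i$ need not be given by \eqref{flow}. Assume that $\E^i\int_0^T(c^i)^2dt<\infty$, that $[P^i,\xi']=0$, and that $Q^i$ is equivalent to $R$ on $\cH_T$, with density process
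\[
L^i=\cE\Big(\int c^i\,d\xi+\int\vartheta^i\,d\xi'\Big).
\]
Given positive weights with $\eps_1+\eps_2=1$ and a stopping time $\tau\le T$, put
\begin{gather*}
\pi^i=\frac{\eps_iL^i}{\eps_1L^1+\eps_2L^2},\qquad D=P^1-P^2,\qquad h^i=(\pi^1P^1+\pi^2P^2-P^i)1_{[0,\tau)},\\
\bar s=\pi^1s^1+\pi^2s^2+\pi^1\pi^2(c^1-c^2)D,\qquad\bar s'=\pi^1\pi^2(\vartheta^1-\vartheta^2)D,\\
g=\big(\sqrt{\bar s^2+(\bar s')^2}-\bar s\big)1_{[0,\tau)}\ge0 .
\end{gather*}

\begin{lemma}\label{lem:mix}
In this situation,
\begin{equation}\label{mix}
J^*\ge\sum_{i=1}^2\eps_i\,\E^i\int_0^T\sigma_t(P^i+h^i)\,(s^i_t-c^i_th^i_t+g_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Draw a label $\iota\in\{1,2\}$ with probabilities $\eps_i$, draw $\omega$ from $Q^\iota$, and set $\tv=\tv^\iota$. Let $\tilde\cH$ be the filtration obtained from $\cH$ by disclosing $\iota$ at time $\tau$. The variable $\tv$ is causal, because $W$ is a Brownian motion for $\cH\vee\sigma(\iota,\tv)$. By Bayes' rule, $\pi^i_t$ is the $\cH_t$-conditional probability of $\{\iota=i\}$. Hence the price in $\tilde\cH$ is $\tilde P=P^\iota+h^\iota$.

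In $\tilde\cH$, the pair $(\xi,\xi')$ has drift $\sum_i\pi^i(c^i,\vartheta^i)$ before $\tau$, and $(c^\iota,\vartheta^\iota)$ afterwards. Subtracting it gives a Brownian motion $(W,\hat\xi,\hat\xi')$. We have
\[
d[\pi^1,\xi]=\pi^1\pi^2(c^1-c^2)\,dt,\qquad d[\pi^1,\xi']=\pi^1\pi^2(\vartheta^1-\vartheta^2)\,dt .
\]
So the covariation rates of $\tilde P$ with $(\hat\xi,\hat\xi')$ are $(\bar s,\bar s')$ before $\tau$, and $(s^\iota,0)$ afterwards.

Let $\tilde\beta$ be the integral against $(\hat\xi,\hat\xi')$ of a unit vector that points along $(\bar s,\bar s')$ before $\tau$ and equals $(1,0)$ afterwards. This defines a plan with volatility $(\bar s+g)1_{[0,\tau)}+s^\iota1_{[\tau,T]}$. Before $\tau$ we have $\bar s=\sum_i\pi^i(s^i-c^ih^i)$, so the value of this plan is the right side of \eqref{mix}.
\end{proof}

\subsection{Proof of Proposition \ref{pro:plan}}

\begin{lemma}\label{lem:exist}
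There is an optimal plan defined on a Polish space.
\end{lemma}

\begin{proof}
In every plan, $P$ is bounded and $\E\int_0^{T-u}|P_{t+u}-P_t|^2dt\le\kappa^2u$. The expected squared $H^{1/4}(0,T)$-norm of $P$ is therefore bounded, and the laws of $P$ are tight in $L^2(0,T)$. Take a maximizing sequence. After passing to a subsequence and applying Skorokhod's theorem, we have $(\tv^n,W^n,\beta^n,P^n)\to(\tv,W,\beta,P)$ a.s.\ in $\R\times C[0,T]^2\times L^2(0,T)$.

Let $\cH$ be generated by $W$, $\beta$ and $\int_0^\cdot P_r\,dr$. Independence passes to weak limits, so $(W,\beta)$ is an $\cH$-Brownian motion and $\tv$ is causal. The identity $\E[\phi\int_t^u(\tv-P_r)\,dr]=0$, for bounded continuous functions $\phi$ of these three paths up to $t$, also passes to the limit. Thus $P_t=\E[\tv|\cH_t]$ for a.e.\ $t$.

The map $p\mapsto\sigma(p)$ is Lipschitz on $L^2(0,T)$, uniformly in $W$. Since all $W^n$ have the same law, Lusin's theorem shows that for fixed $p$ its value at $W^n$ converges in probability to its value at $W$. Approximating $P$ by finitely valued variables, we find that the noise volatilities satisfy $\sigma^n\to\sigma$ in $L^2(dt\otimes dQ)$.

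Replace each integrand, on each interval of a uniform partition, by its average over the preceding interval. The resulting elementary integrals converge in $L^2$. The errors are small for large $n$ when the mesh is small. Hence $\int\sigma^nd\beta^n\to\int\sigma\,d\beta$ in $L^2$, and the last expression in \eqref{J} shows that the limit is optimal. It can be realized on the space of its paths.
\end{proof}

\begin{lemma}\label{lem:strong}
In an optimal plan defined on a Polish space, $P$ is $\cF^{W,\xi}$-adapted on $[0,T)$.
\end{lemma}

\begin{proof}
\emph{Two copies.} Let $R^0$ be as in Lemma \ref{lem:exp}. Under a measure $R$, take two copies of $(\Omega,R^0)$ that share $(W,\xi)$ and are conditionally independent given $(W,\xi)$. Add an independent Brownian motion $\xi'$. Superscripts refer to the copies, and $\cH$ now denotes the filtration generated by $\cH^1$, $\cH^2$ and $\xi'$.

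Since $(W,\xi)$ is a Brownian motion in each copy, the probability of an event of $\cH^i_t$ given $(W,\xi)$ depends only on the path up to $t$. As in \cite{YW}, it follows that $(W,\xi,\xi')$ is an $\cH$-Brownian motion, and that $\cH_t$ is conditionally independent of the whole of copy $i$ given $\cH^i_t$.

Let $S=1+|s^1|+|s^2|$. For a constant $N$ to be chosen, set
\[
\vartheta^1=NS,\qquad\vartheta^2=0,\qquad Q^i=\cE\Big(\int c^id\xi\Big)_T\,\cE\Big(\int\vartheta^id\xi'\Big)_T\cdot R .
\]
The first factor depends only on copy $i$ and turns $R^0$ back into $Q$. The second is $\cH$-adapted, and is a martingale with mean one conditionally on both copies. So under $Q^i$, copy $i$ has law $Q$, and $\cH_t$ is still conditionally independent of it given $\cH^i_t$. Thus $(\cH,Q^i)$ is an optimal plan with the same $P^i$, $s^i$ and $c^i$ as copy $i$. Also $[P^i,\xi']=0$, because $\xi'$ is independent of the copies under $R$.

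\emph{The gain from mixing.} Apply Lemma \ref{lem:mix} with equal weights and
\[
\tau=\inf\{t:\pi^1_t\notin(\tfrac14,\tfrac34)\}\wedge T .
\]
We have $|h^i|\le|D|\le\kappa$, and $|\bar s|\le C_1S$ with $C_1$ independent of $N$. Before $\tau$, we have $|\bar s'|\ge\frac3{16}NS|D|$. The function $\sqrt{x^2+y}-x$ is nonincreasing in $x$ and concave in $y\ge0$. So, before $\tau$,
\[
g\ge K_NSD^2,\qquad K_N=\kappa^{-2}\Big(\sqrt{C_1^2+(3N\kappa/16)^2}-C_1\Big).
\]
Inequalities \eqref{mix} and \eqref{exp} give
\[
J^*\ge J^*+\frac{\us K_N-C_0}2\sum_{i=1}^2\E^i\int_0^\tau S_tD_t^2\,dt .
\]
Choose $N$ so that $\us K_N>C_0$. Then $\int_0^\tau D_t^2\,dt=0$, $R$-a.s.

\emph{Removing the stopping time.} Condition on both copies, under $R$. Then $\log(\pi^1/\pi^2)$ is the sum of a fixed continuous function vanishing at $0$ and of $\int NS\,d\xi'$. The latter is a Brownian motion run on a fixed, finite, continuous and strictly increasing clock. Wiener measure has full support, so $\{\tau=T\}$ has positive conditional probability. Since $D$ is determined by the copies, $\int_0^TD_t^2\,dt=0$ a.s.

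By right continuity, $P^1_t=P^2_t$ for $t<T$. These variables are conditionally independent given $(W,\xi)$. Hence $P_t=\E^{R^0}[P_t|W,\xi]=\E^{R^0}[P_t|\cF^{W,\xi}_t]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:plan}]
Take an optimal plan on a Polish space. Replace $\cH$ by $\cF^{W,\xi}$, and $\beta$ by $\xi-\int\hat c\,dt$, where $\hat c_t=\E[c_t|\cF^{W,\xi}_t]$. By \ref{f:I} this is again a plan. By Lemma \ref{lem:strong} its price on $[0,T)$ is unchanged, and so are $s=d[P,\xi]/dt$ and $J$. By the tower property, the process that \eqref{flow} attaches to it is $\hat c$. Its standardized order flow is therefore $\xi$ again, and it is reduced.

In any reduced plan, the law of $(W,\xi)$ is equivalent to $\bW$ by Lemma \ref{lem:exp}. The representation property follows from \ref{f:G}. Causality makes $P$ orthogonal to $W$, so $dP=s\,d\beta$.
\end{proof}

\subsection{The first-order condition}
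From now on we fix a reduced optimal plan, realized under a measure $Q$ on the canonical space of $(\tv,W,\xi)$. The symbols $P$, $s$, $\sigma$, $\alpha$, $c$, $\beta$ and $Y$ refer to this plan.

\begin{lemma}\label{lem:foc}
Let $Q'$ be a law of $(\tv,W,\xi)$ whose $(W,\xi)$-marginal is equivalent to $\bW$. Suppose that $(\cH,Q')$ is a plan with Brownian motion $(W,\xi-\int c'dt)$, where $\E'\int_0^T(c')^2dt<\infty$. Then its price and volatility satisfy
\begin{equation}\label{foc}
\E'\int_0^T\sigma_t(P)\big(s'_t+c'_t(P'_t-P_t)\big)\,dt\le J^* .
\end{equation}
\end{lemma}

\begin{proof}
Add an independent $\xi'$ and apply Lemma \ref{lem:mix} with $Q^1=Q$, $Q^2=Q'$, $\vartheta^i=0$ and $\eps_2=\eps\le\frac12$. The densities have the required form by \ref{f:G}. Let $\tau=\inf\{t:L^2_t/L^1_t\ge n\}\wedge T$. Before $\tau$ we have $\pi^2\le2n\eps$, so $|h^1|\le2n\kappa\eps$. By \eqref{exp}, the first term of \eqref{mix} is at least $(1-\eps)J^*-O(\eps^2)$.

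As $\eps\to0$, the process $h^2$ converges uniformly to $h=(P-P')1_{[0,\tau)}$. Dropping $g$ and dividing by $\eps$, we obtain
\[
J^*\ge\E'\int_0^T\sigma_t(P'+h)(s'_t-c'_th_t)\,dt .
\]
Since $L^2/L^1$ is continuous, $\tau=T$ for all large $n$, a.s. Dominated convergence gives \eqref{foc}.
\end{proof}

\begin{lemma}\label{lem:cap}
No admissible strategy earns more than $J^*$ against $\fP^*$. Moreover, $s>0$ $dt\otimes dQ$-a.e.
\end{lemma}

\begin{proof}
Suppose first that $\int_0^Ta^2dt$ is bounded. The law of $(W,\xi)$ is then equivalent to $\bW$, and Lemma \ref{lem:foc} applies with $c'=\hat a$. By \eqref{filter}, the left side of \eqref{foc} is $\E[\Pi_T]$. For a general admissible strategy, stop trading at $\inf\{t:\int_0^ta_r^2\,dr\ge n\}\wedge(T-1/n)$ and use Fatou's lemma.

We have $s\ge0$, since otherwise reversing the increments of $\beta$ on $\{s<0\}$ would increase $J$. Let $A=\{s=0\}$. Add an independent Brownian motion $\beta'$ to the filtration, and replace $\beta$ by $\tilde\beta=\int1_{A^c}d\beta+\int1_A\,d\beta'$. This is an optimal plan with the same $P$, $s$ and $c$. Its standardized order flow is $\tilde\xi=\tilde\beta+\int c\,dt$. Reduce it as in the proof of Proposition \ref{pro:plan} and apply the first paragraph. We obtain a rule $\tilde\fP$ with $P=\tilde\fP(W,\tilde\xi)$, against which no admissible strategy earns more than $J^*$.

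Let $v'\sim\nu$ be independent of everything. Change the measure so that $\beta'$ acquires the bounded drift $N(v'-P)1_A$. This does not change the law of $(v',W,\xi)$. Now $\tilde\xi$ is the standardized order flow of an insider who knows the value $v'$ and uses the admissible strategy $c+N(v'-P)1_A$. Therefore
\[
J^*\ge-C+N\us\,\E\int_0^T1_A(v'-P_t)^2dt\ge-C+N\us\operatorname{Var}(\nu)\,\E\int_0^T1_A\,dt .
\]
Since $N>0$ is arbitrary, $A$ is a null set.
\end{proof}

\subsection{Proof of Proposition \ref{pro:info}}

\subsubsection{Behavior near maturity}
Put $G_t=(\beta_T-\beta_t)/\sqrt{T-t}$. Let $\zeta$ be bounded and causal, with $\cH_t$-conditional quantile function $q_t$. With $\Phi$ the standard normal distribution function, define
\[
\zeta^{(t)}=q_t(\Phi(G_t)),\qquad\cV_t(\zeta)=\E[\zeta^{(t)}G_t].
\]
This is the construction of \cite{Bass}, started at time $t$. It has the following properties.
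\begin{enumerate}[label=(\roman*),leftmargin=5ex]
\item\label{b:causal} Up to time $t$, $\zeta^{(t)}$ has the same conditional laws as $\zeta$. Afterwards its conditional expectations are integrals against $\beta$, so it is causal. The volatility of its price is nonnegative after $t$, because $q_t$ is nondecreasing.
\item\label{b:max} Suppose that $\zeta'$ has the same $\cH_t$-conditional law as $\zeta$, and that $G$ is standard normal and independent of $\cH_t$. Then $\E[\zeta'G|\cH_t]\le\E[\zeta^{(t)}G_t|\cH_t]$, by the rearrangement inequality.
\item\label{b:low} $\cV_t(\zeta)\ge\frac13\E|\zeta-\E[\zeta|\cH_t]|$. Indeed, $\cV_t(\zeta)=\E[|\zeta^{(t)}-q_t(\frac12)|\,|G_t|]$. Given $\cH_t$ and the sign of $G_t$, both factors are nondecreasing in $|G_t|$. So $\cV_t(\zeta)\ge\sqrt{2/\pi}\,\E|\zeta-q_t(\frac12)|$, and the mean deviation from the median is at least half that from the mean.
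\end{enumerate}
Let $Y^u=Y_u+\sigma_u(\beta_T-\beta_u)$ be the terminal order flow with the volatility frozen, and the drift removed, after time $u$. In particular $Y^T=Y_T$.

\begin{lemma}\label{lem:decay}
There is $\delta>0$ such that, for $t\le u\le T$,
\begin{equation}\label{decay}
\E\int_t^T\alpha_r^2\,dr\le C(T-t)^{2\delta},\qquad\|Y^u-Y^t\|\le C(T-t)^{1/2+\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\cV_t=\cV_t(\tv)$. Replacing $\tv$ by $\tv^{(t)}$ does not change the price up to $t$, and it cannot increase $J$. By \ref{b:causal} and $s\ge0$,
\begin{equation}\label{cont}
\us\sqrt{T-t}\,\cV_t\le\E\int_t^T\sigma_rs_r\,dr\le\os\,\E[\tv(\beta_T-\beta_t)].
\end{equation}
Let $\theta=\us/(2\os)$ and define $t'$ by $T-t'=\theta^2(T-t)$. Put $G=(\beta_{t'}-\beta_t)/\sqrt{t'-t}$ and $x=\E[\tv G]\ge0$. Then \eqref{cont}, together with \ref{b:max} at time $t'$, gives $2\theta\cV_t\le x+\theta\cV_{t'}$.

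The variable $\tv^{(t')}$ has covariances $x$ and $\cV_{t'}$ with the independent normal variables $G$ and $G_{t'}$. Applying \ref{b:max} at time $t$ to their normalized linear combinations gives $x^2+\cV_{t'}^2\le\cV_t^2$. Hence $x\ge\theta\cV_t$, and $\cV_{t'}^2\le(1-\theta^2)\cV_t^2$. By \ref{b:low}, the nonincreasing function $\|\tv-P_t\|^2$ is at most $3\kappa\cV_t$. Iterating, we find $\delta\in(0,\gamma\wedge\frac12]$ such that
\[
\E\int_t^Ts_r^2\,dr\le\|\tv-P_t\|^2\le C(T-t)^{2\delta}.
\]
The first estimate in \eqref{decay} follows from $|\alpha|\le C(1+s)$. Assumption \ref{asm} now gives $\|\sigma_u-\sigma_t\|\le C(T-t)^\delta$. The second estimate follows, because
\[
Y^u-Y^t=\int_t^u\alpha_r\,dr+\int_t^T(\sigma_{r\wedge u}-\sigma_t)\,d\beta_r .\qedhere
\]
\end{proof}

\subsubsection{A linear transport problem}
We now keep the law of $(W,\xi)$ and the process $Y$ fixed, and vary only the value.

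\begin{lemma}\label{lem:linear}
The variable $\tv$ is the only maximizer of $\E[\zeta Y_T]$ over causal $\zeta\sim\nu$, and $\tv=P_T$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:foc} to the law of $(\zeta,W,\xi)$, with $c'=c$. It states that $\E[\zeta Y_T]-\E\int_0^T\alpha_tP_t\,dt\le J^*$. Equality holds for $\zeta=\tv$, so $\tv$ is a maximizer.

Let $\zeta$ be any maximizer, and put $P'_t=\E[\zeta|\cH_t]$. Compare $\zeta$ with $\zeta^{(t)}$, and use \eqref{decay} to replace $Y_T$ by $Y^t$. Since $\E[\zeta Y_t]=\E[\zeta^{(t)}Y_t]$, we get
\[
\us\cV_t(\zeta)\le\E[\sigma_t\zeta G_t]+C(T-t)^\delta\le\os\,\|P'_T-P'_t\|+C(T-t)^\delta .
\]
All $\cH$-martingales are continuous, so the right side tends to zero as $t\uparrow T$. By \ref{b:low}, $\zeta=P'_T$. Thus every maximizer is $\cH_T$-measurable. Choosing between $\zeta$ and $\tv$ by an independent coin gives another maximizer, and this one can be $\cH_T$-measurable only if $\zeta=\tv$.
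\end{proof}

\subsubsection{The information bound}
Suppose that $\zeta$ is causal and $I_t(\zeta)<\infty$. Apply \ref{f:G} to the joint law and the product of its marginals. On $[0,t]$ we obtain
\begin{equation}\label{drift}
\beta=B+\int b\,dr,\qquad I_t(\zeta)=\frac12\E\int_0^tb_r^2\,dr,\qquad\E[b_r|\cH_r]=0,
\end{equation}
where $(W,B)$ is a Brownian motion for $\cH\vee\sigma(\zeta)$. The process $W$ acquires no drift because $\zeta$ is causal. The last identity holds because $\beta$ is an $\cH$-martingale.

\smallskip
\emph{Step 1: approximation.} Fix $t<u<T$. Let $\nu_n$ be uniform on $n\ge2$ distinct points $x_1<\dots<x_n$ of a fixed bounded interval, with $\nu_n\to\nu$. Consider the laws of $(\zeta,W,\xi)$, with $\zeta$ causal and valued in that interval. They form a weakly compact set. The maps $\E[\zeta Y^u]$ and $\E[\zeta Y_T]$ are continuous on it, because the marginal of $(W,\xi)$ is fixed. So there is a causal $\zeta=\zeta_{n,u}\sim\nu_n$ that maximizes $\E[\zeta Y^u]$. By \ref{b:max} we may take $\zeta=\zeta^{(u)}$.

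A function of a causal variable and of independent noise is causal. Hence this maximum differs from the one in Lemma \ref{lem:linear} by at most $C(\mathcal W_2(\nu_n,\nu)+\|Y^u-Y_T\|)$, where $\mathcal W_2$ is the Wasserstein distance. By that lemma, the law of $(\zeta_{n,u},W,\xi)$ converges to that of $(\tv,W,\xi)$ as $n\to\infty$ and $u\to T$. Relative entropy is jointly lower semicontinuous. To prove \eqref{info} it is therefore enough to show that
\begin{equation}\label{goal}
\limsup_{n\to\infty}I_t(\zeta_{n,u})\le\frac12\log\frac1{T-t}+C,
\end{equation}
with $C$ independent of $t$ and $u$. Write $\cF=\cH\vee\sigma(\zeta)$, $\E_j=\E[\,\cdot\,|\zeta=x_j]$ and $y_j=\E_j[Y^u]$. Put $\Delta_j=y_{j+1}-y_j$ for $j<n$, and $\Delta_n=\Delta_{n-1}$.

\smallskip
\emph{Step 2: exchanging neighboring values.} Let $U$ be an $\cF$-martingale orthogonal to $W$, with $U_0=0$ and $|U|\le1$. We claim that
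\begin{equation}\label{swap}
|\E_j[U_TY^u]|\le\Delta_j,\qquad j=1,\dots,n .
\end{equation}
Toss a coin $\chi$ that equals $1$ with $\cF_T$-conditional probability $(1+U_T)/2$, and an independent fair coin $\chi'$. Since $U$ is orthogonal to $W$, the triple $(\zeta,\chi,\chi')$ is causal. For $i\ne j$, the events $\{\zeta=x_j,\chi=1\}$ and $\{\zeta=x_i,\chi'=1\}$ both have probability $1/(2n)$. Exchanging the values of $\zeta$ on them gives a causal variable with law $\nu_n$. By optimality,
\[
(x_i-x_j)\big(y_j+\E_j[U_TY^u]-y_i\big)\le0 .
\]
Take $i=j+1$, or $i=n-1$ if $j=n$, and use both $U$ and $-U$. This proves \eqref{swap}. In particular $\Delta_j\ge0$.

\smallskip
\emph{Step 3: an upper bound at time $u$.} Let $p$ be the $\cH_u$-conditional probability of the realized value of $\zeta$, so that $I_u(\zeta)=\E\log(np)$. Since $\zeta=\zeta^{(u)}$, the law of $G_u$ given $\cF_u$ is the standard normal law conditioned on an interval of probability $p$. Its density is at most $1/(p\sqrt{2\pi})$. If $\mu$ is its median, it follows that
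\[
\E[\,|G_u-\mu|\,|\cF_u]\ge\tfrac14p\sqrt{2\pi}\ge p/2 .
\]
Take $U_T=\operatorname{sign}(G_u-\mu)$. Its martingale vanishes on $[0,u]$. It is orthogonal to $W$, because $(\zeta,U_T)$ is determined by $\cH_u$ and $G_u$. Then \eqref{swap} gives $\us\sqrt{T-u}\,\E_j[p]\le2\Delta_j$. By Jensen's inequality,
\[
I_u(\zeta)\le\frac12\log\frac1{T-u}+\frac1n\sum_{j=1}^n\log(n\Delta_j)+C .
\]
Put $w_j=\min(j,n-j)/n$ for $j<n$, and $w_n=w_{n-1}$. Summation by parts gives $\sum_jw_j\Delta_j\le\frac2n\sum_j|y_j|\le2\|Y^u\|\le C$. Also $\log(n\Delta_j)\le nw_j\Delta_j-\log w_j$, and $-\frac1n\sum_j\log w_j\le C$. Hence
\begin{equation}\label{upper}
I_u(\zeta)\le\frac12\log\frac1{T-u}+C .
\end{equation}

\smallskip
\emph{Step 4: a lower bound between $t$ and $u$.} Take $b$ and $B$ from \eqref{drift}. Set
\[
\phi_r=\frac{1_{[t,u]}(r)}{\sigma_r(T-r)},\qquad M=\int\phi\,dB,\qquad\ell=\log\frac{T-t}{T-u}.
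\]
Let $\tau$ be the first time that $|M|=n^{1/4}$, capped at $T$. Apply \eqref{swap} to $U=n^{-1/4}M_{\cdot\wedge\tau}$. Since $|y_j|\le\sqrt n\,\|Y^u\|$,
\[
|\E[M_\tau Y^u]|\le n^{1/4}\cdot\frac2n(y_n-y_1)\le Cn^{-1/4}.
\]
For fixed $u$, the bracket $[M]_T$ is bounded uniformly in $n$, so $\|M_T-M_\tau\|\to0$. Thus $\E[M_TY^u]\to0$, which means that
\begin{equation}\label{orth}
\E\Big[Y^u\int_t^u\phi_r\,d\beta_r\Big]=\E\Big[Y^u\int_t^u\phi_rb_r\,dr\Big]+o(1),\qquad n\to\infty .
\end{equation}

The left side equals $\ell+\int_t^u\E[\alpha_r\int_t^r\phi\,d\beta]\,dr$. The last integral is bounded in absolute value by $C\int_0^T\|\alpha_r\|(T-r)^{-1/2}dr$. This is finite, by \eqref{decay} and the Cauchy--Schwarz inequality on the intervals $[T-2^{-i}T,\,T-2^{-i-1}T]$.

On the right side we may replace $Y^u$ by $Y^u-Y_r$ inside the integral, because $\E[b_r|\cH_r]=0$. Since $\phi_r(Y^r-Y_r)=G_r/\sqrt{T-r}$, estimate \eqref{decay} gives
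\[
\|\phi_r(Y^u-Y_r)\|\le(T-r)^{-1/2}\big(1+C(T-r)^\delta\big).
\]
Using $xy\le\frac12(x^2+y^2)$ and \eqref{drift}, we deduce from \eqref{orth} that
\[
\ell-C\le I_u(\zeta)-I_t(\zeta)+\tfrac12\ell+C+o(1).
\]
Together with \eqref{upper}, this proves \eqref{goal}, and hence \eqref{info}.

\smallskip
Finally, \eqref{drift} with $\zeta=\tv$ gives $b^*$ on $[0,T)$. On the intervals used above, \eqref{info} and the Cauchy--Schwarz inequality give $\E\int_0^T|b^*_r|\,dr\le C\sum_i2^{-i/2}\sqrt{i+1}<\infty$. The identity $P_T=\tv$ is part of Lemma \ref{lem:linear}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Existence}
Under $a^*$ we have $\cF^m=\cH$, so the price is rational. The strategy is admissible because $\E\int_0^T|a^*_t|\,dt<\infty$ and $\tv-P$ is bounded. By Proposition \ref{pro:info} and \eqref{filter},
\begin{equation}\label{moments}
\E[a^*_t|\cH_t]=c_t,\qquad\E[(\tv-P_t)a^*_t|\cH_t]=s_t .
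\end{equation}
Hence $a^*$ earns $\E\int_0^T\sigma_ts_t\,dt=J^*$, and it is optimal by Lemma \ref{lem:cap}. Part \eqref{t:price} follows from $dP=s\,d\beta$, $P_T=\tv$ and $s>0$. Part \eqref{t:flow} is the first identity in \eqref{moments}, multiplied by $\sigma_t$.

\subsubsection{Every other bounded rule can be exploited}
Let $\fP$ be a bounded rule against which no admissible strategy earns more than $J^*$. We show that $\fP=\fP^*$ a.e., which proves part \eqref{t:value}.

Add an independent Brownian motion $B'$ to our equilibrium. For $\rho\in(0,1)$, put $\bar\rho=\sqrt{1-\rho^2}$ and
\[
\xi^\rho=\rho\xi+\bar\rho B',\qquad h=\fP(W,\xi^\rho)-P,\qquad b=-\frac{C_0+1}{\us}(1+s)h .
\]
Let $Q^\rho$ have density $\cE(\int\bar\rho^{-1}b\,dB')_T$. Since $h$ is bounded, Novikov's condition holds conditionally on $(\tv,W,\xi)$. So $Q^\rho$ is a probability under which $(\tv,W,\xi)$ keeps its law. The density process is adapted to $\cH'=\cH\vee\cF^{B'}$, so $\cH'_t$ is conditionally independent of $(\tv,W,\xi)$ given $\cH_t$. Consequently \eqref{exp} and \eqref{moments} remain valid for $(\cH',Q^\rho)$.

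With $B''=B'-\int\bar\rho^{-1}b\,dt$, the triple $(W,B,B'')$ is a $Q^\rho$-Brownian motion for $\cH'\vee\sigma(\tv)$, and
\[
\xi^\rho=\rho B+\bar\rho B''+\int(\rho a^*+b)\,dt .
\]
Thus $\xi^\rho$ is the standardized order flow of an admissible strategy, and the price that $\fP$ quotes against it is $P+h$. Condition on $\cH'_t$, and use \eqref{moments} and then \eqref{exp}:
\begin{align*}
J^*&\ge\E^\rho\int_0^T\sigma_t(P+h)(\tv-P_t-h_t)(\rho a^*_t+b_t)\,dt\\
&=\E^\rho\int_0^T\sigma_t(P+h)\big(\rho(s_t-c_th_t)-b_th_t\big)\,dt
\ \ge\ \rho J^*+\E^\rho\int_0^T(1+s_t)h_t^2\,dt .
\end{align*}
As $\rho\uparrow1$, it follows that $\E^\rho\int h^2dt\to0$, and that $\E^\rho\int|b|\,dt\to0$ by the Cauchy--Schwarz inequality. Hence $\xi^\rho-\xi=(\rho-1)\xi+\bar\rho B''+\int b\,dt$ tends to zero uniformly, in $Q^\rho$-probability.

In $\cH'$, the drift of $\xi^\rho$ is $\rho c+b$, which is bounded in absolute value by a multiple of $1+s$ independent of $\rho$. By \ref{f:I}, the laws of $(W,\xi^\rho)$ have bounded entropy relative to $\bW$, so they are uniformly absolutely continuous. Apply Lusin's theorem to $\fP$, viewed as a map into $L^2(0,T)$. For each $\eps>0$ it gives a compact set on which $\fP$ is uniformly continuous, and which contains both $(W,\xi^\rho)$ and $(W,\xi)$ with probability at least $1-\eps$, for every $\rho$. Therefore $\fP(W,\xi^\rho)-\fP(W,\xi)\to0$ in $Q^\rho$-probability.

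Since $h\to0$ as well, we conclude that $\fP(W,\xi)=P$ a.e. The law of $(W,\xi)$ is equivalent to $\bW$, so $\fP=\fP^*$ $dt\otimes\bW$-a.e.

\subsubsection{Uniqueness}
Consider any equilibrium with a bounded rule $\fP$. Denote its price and noise volatility by $P'$ and $\sigma'$. By \ref{f:I} and \ref{f:G}, its standardized order flow is $\xi=\beta'+\int c'dt$ on $[0,T)$, where $(W,\beta')$ is an $\cF^m$-Brownian motion. Extending $\beta'$ to $T$ by continuity, we obtain a plan. By rationality its price is $P'$, a.e. Let $s'$ be its volatility. For $\tau=\inf\{t:\int_0^t(c'_r)^2dr\ge n\}\wedge(T-1/n)$,
\[
\Pi_\tau=\tv\int_0^\tau\sigma'd\beta'-\int_0^\tau P'\sigma'd\beta'+\int_0^\tau(\tv-P')\sigma'c'\,dt-\int_0^\tau(\tv-P')\sigma'dB .
\]
The last three terms have mean zero, so $\E[\Pi_\tau]=\E\int_0^\tau\sigma's'\,dt$. By Fatou's lemma, the equilibrium strategy earns at most the value of this plan, and so at most $J^*$. Since it is optimal, no admissible strategy earns more than $J^*$ against $\fP$. By the previous step, $\fP=\fP^*$ a.e.

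Regard $s$ and $c$ as functionals of $(W,\xi)$. The relations $d\fP^*=s(d\xi-c\,dt)$ and $s>0$ hold under $\bW$, so they hold on $[0,T)$ in the equilibrium at hand. There $\fP^*(W,\xi)$ is a martingale. Its drift $s(c'-c)$ must vanish, and $c'=c$.

By \ref{f:G}, on each $[0,t]$ with $t<T$ the density of the law of $(W,\xi)$ agrees, wherever it is positive, with the density in our equilibrium. Both integrate to one, so the two laws coincide. Finally, $\E[\tv|\cF^m_{T-}]=\lim_{t\uparrow T}\fP^*_t(W,\xi)$ has law $\nu$, as it does in our equilibrium. It has the same second moment as $\tv$, and therefore equals $\tv$. So $\tv$ and $Y$ are the same functionals of $(W,\xi)$ in the two equilibria. This proves part \eqref{t:unique}.\qed

\end{document}
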